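# Smooth First, Then Query: Risk Polarization with an Optimal Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Active outlier detection uses a few labels to lower a model's risk on inliers and raise its risk on outliers. Kang, Park, and Kim (2026) state this *polarization property* for a single update of their method, IMBoost. We give a method that has the property along its whole trajectory, under weaker assumptions, and we determine how many labels are needed. Let $p\le 1/2$ be the outlier ratio, $d$ the number of parameters, and $\varepsilon$ the target inlier risk. When the two risk gradients form an obtuse angle, as in their setting, and the regularity constants are fixed, our method uses
$$O\big(\min\{p^2/\varepsilon,\ p\sqrt{d/\varepsilon}\}\big)$$
labels, and none if $p^2/\varepsilon$ is small. We prove a matching lower bound, even for learners with unlimited unlabeled data. The optimal cost with random queries is larger by a factor of order $1/p$. The method assumes neither convexity nor Lipschitz gradients for individual losses. Its main ingredient is a smoothing of the loss whose covariance is learned without labels.

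## 1 Introduction

**Outlier Detection.** A generative model trained on contaminated data often fits inliers before outliers. This is the *inlier-memorization (IM) effect* (Kim et al. 2024), and it makes the per-sample loss a useful outlier score. IMBoost (Kang, Park, and Kim 2026, henceforth KPK) strengthens the effect by adding two labeled terms to a trimmed unlabeled loss. Their main result, Proposition 2, asserts that with high probability a suitable update gives
$$R_i(\theta_t)\le\gamma^{-1}R_i(\theta_{t-1})\quad\text{and}\quad R_o(\theta_t)>R_o(\theta_{t-1}),$$
where $R_i$ and $R_o$ are the inlier and outlier risks and $\gamma>1$.

That statement covers one step. It uses the unknown inlier risk as a threshold, and it replaces the query rule by independent draws from each class. Its proof also treats the gradient of the trimmed inliers as unbiased, which can fail (Section 3.1). The label cost of polarization is therefore left open.

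**Overview of Our Method.** We change both the update and the query rule. Each per-sample loss is first averaged over small random perturbations of the parameter. We choose the perturbations from unlabeled data so that outliers can substantially distort the mean gradient only within a subspace of bounded dimension. Labels are then spent on that subspace alone. We obtain three results:

1. Both polarization inequalities hold along the whole run, with explicit margins and an explicit label count (Proposition 1). We do not need the IM assumption, the uniform-margin assumption, or access to the inlier risk. The two risk gradients may even form an acute angle.
2. Random queries give the same guarantee with $1/p$ times as many labels (Proposition 2).
3. In the obtuse case, both counts are optimal jointly in $p$, $\varepsilon$, and $d$ (Proposition 3).

Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states the results. All proofs are in the Appendix.

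## 2 Related Works

The analysis of KPK extends that of ALTBI (Cho et al. 2025), which builds on Dash (Xu et al. 2021). All three combine loss trimming with growing batches under a Polyak–Łojasiewicz (PL) condition. Kim and Kim (2026) prove that the IM effect occurs in a one-hidden-layer autoencoder on clustered data. Haddock, Ma, and Rebrova (2026) prove linear convergence of loss filtering when individual losses are smooth, inlier losses are convex, and large inlier subsets are strongly convex. These last two works use no labels and assume structure that is absent here.

Learning from untrusted data with a few verified points was introduced by Charikar, Steinhardt, and Valiant (2017). Liu et al. (2023) estimate a mean from clean data on a leading eigenspace and from untrusted data on its complement, and we use the same split. Black and Ye (2025) study verification queries for distribution testing. Correcting predicted labels by importance-weighted queries is the principle of active inference (Zrnic and Candès 2024).

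We also use several standard tools:

- Gaussian smoothing (Duchi, Bartlett, and Wainwright 2012);
- the self-bounding property of smooth nonnegative functions (Srebro, Sridharan, and Tewari 2010);
- online gradient ascent (Zinkevich 2003), as applied to PCA (Arora, Cotter, and Srebro 2013);
- the median trick of Nemirovski and Yudin (see Hsu and Sabato 2016);
- common descent directions (Fliege and Svaiter 2000).

The lower bound follows Assouad's hypercube method. To our knowledge, the label complexity and the use of learned smoothing to reach its dimension-free branch are new.

## 3 Proposed Method

### 3.1 Preliminaries

**Mathematical Notations.** Data follow $\mathbb P=(1-p)\mathbb P_i+p\,\mathbb P_o$, where $p\in(0,1)$ and the two components have disjoint supports. The learner may draw fresh independent samples from $\mathbb P$. A query at a sample $x$ reveals $y(x)$, which is $1$ for an inlier and $0$ for an outlier.

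The loss $l(\theta;x)\ge0$ is jointly measurable and differentiable in $\theta\in\mathbb R^d$. Its expectations under $\mathbb P_i$ and $\mathbb P_o$ are the finite risks $R_i$ and $R_o$. We write
$$F(\theta)=\mathbb E[y(X)\,l(\theta;X)]=(1-p)R_i(\theta),\qquad \Psi_d(K)=\min\{K,\sqrt{dK}\}.$$
The ratio $p$ and the constants of Section 4 are known to the learner. These include a gradient bound $G$, a smoothness constant $L$, and a PL constant $\mu$. The letters $c$ and $C$ denote positive absolute constants.

**Why Trimming Is Not Enough.** Let $f(\theta)=\frac12\sin^2\theta$. Give half of the inliers the loss $0$, the other half the loss $2f$, and all outliers the loss $1-f$. Then $R_i=f$, and the conditions of KPK hold on any band $0<a_1\le R_i\le1/4$.

On this band, trimming at their threshold $R_i(\theta)$ keeps only the samples whose loss is identically zero. The trimmed gradient thus vanishes although $\nabla R_i\neq0$. For this reason we neither trim the loss nor rely on the earlier propositions.

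### 3.2 Description of the Gradient Estimator

The estimator $\mathrm{Est}(\theta,r,\zeta)$ receives a bound $r\ge R_i(\theta)$ and estimates $\nabla F(\theta)$ to accuracy of order $\zeta$. Set
$$\Lambda=\frac{pG}{\zeta},\qquad \chi=1+\frac{2(1-p)^2Lr}{\zeta^2},\qquad n=\Big\lceil \frac{G^2}{\zeta^2}\Big\rceil,\qquad k=\min\{d,\lceil\chi^2\Lambda^2\rceil\},$$
$$\sigma=\frac{\zeta}{(1-p)L\sqrt k},\qquad V=\chi G\zeta\sqrt k,\qquad \tau=\frac Vp,\qquad m=\Big\lceil\frac{pV}{\zeta^2}\Big\rceil .$$
If $\Lambda\le1$, return the mean of $\nabla l(\theta;X)$ over $n$ unlabeled samples. Otherwise run the following two phases.

**Phase 1 (Smoothing).** Let $\mathcal F_k=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k\}$. If $k=d$, put $\Pi_1=\dots=\Pi_n=I$.

If $k<d$, start from $\Pi_1=0$. For $s=1,\dots,n$, independently draw $X\sim\mathbb P$ and $\xi,\xi'\sim\mathcal N(0,\sigma^2\Pi_s)$. Put $v=\nabla l(\theta+\xi;X)$ and $v'=\nabla l(\theta+\xi';X)$, and update
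$$W_s=\tfrac12(vv'^{\top}+v'v^{\top}),\qquad \Pi_{s+1}=\operatorname{Proj}_{\mathcal F_k}(\Pi_s+\eta W_s),\qquad \eta=\frac{\sqrt{k/n}}{G^2}.$$
The projection is in the Frobenius norm.

In both cases, draw fresh $\xi_s\sim\mathcal N(0,\sigma^2\Pi_s)$, independently given the matrices, and define the smoothed gradient
$$g(x)=\frac1n\sum_{s=1}^n\nabla l(\theta+\xi_s;x).$$

**Phase 2 (Querying).** Draw a fresh unlabeled batch $X_1,\dots,X_n$ and write $g_j=g(X_j)$ and $y_j=y(X_j)$. Let $Q$ project onto $k$ leading eigenvectors of $\widehat M=\frac1n\sum_jg_jg_j^\top$. Put
$$u_j=Qg_j,\qquad \hat y_j=\mathbf 1\{\|u_j\|^2\le\tau\},\qquad w_j=\min\{\|u_j\|^2,\tau\},\qquad \bar w=\frac1n\sum_jw_j.$$
Query $m$ independent indices $j_1,\dots,j_m$, choosing $j$ with probability $w_j/(n\bar w)$. Return
$$\hat g=\frac1n\sum_{j=1}^n\big(g_j-u_j+\hat y_ju_j\big)+\frac1m\sum_{a=1}^m\frac{\bar w}{w_{j_a}}(y_{j_a}-\hat y_{j_a})u_{j_a}.\tag{1}$$
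If $\bar w=0$, no query is made and the second sum is omitted. One call takes $O(n^2)$ gradient evaluations.

### 3.3 The Polarization Update

Given $J$ vectors, $\mathrm{Med}$ returns the one that is the center of the smallest closed ball containing more than $J/2$ of them. The parameters $\lambda,\alpha,b,\gamma,T$ below are specified in Section 4. We put $C_0=3456$.

> **Algorithm 1.** Start from $\theta_0$ with $R_i(\theta_0)\le a_2$. For $t=1,\dots,T$:
>
> 1. Set $r_t=a_2\gamma^{-(t-1)}$, $\beta_t=\sqrt{\mu r_t}$, $\zeta_t=(1-p)\alpha\beta_t/C_0$, and $J_t=\lceil8\log(4(T-t+1)^2/\delta)\rceil$.
> 2. Apply $\mathrm{Med}$ to $J_t$ independent runs of $\mathrm{Est}(\theta_{t-1},r_t,\zeta_t)$. Divide the result by $1-p$ to obtain $\hat a_t$.
> 3. If $\|\hat a_t\|<\beta_t/2$, set $\theta_t=\theta_{t-1}$ and go to the next round. Otherwise put $\hat e_i=\hat a_t/\|\hat a_t\|$.
> 4. If $\lambda=0$, put $\hat e_o=0$. Otherwise form $J_t$ independent means of $(1-y(X))\nabla l(\theta_{t-1};X)$, each over $\lceil96^2G^2/(\alpha^2pc_1)\rceil$ queried draws from $\mathbb P$. Let $\hat e_o$ be their $\mathrm{Med}$, scaled to unit length if it is nonzero.
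> 5. Set $\theta_t=\theta_{t-1}+h_t(\lambda\hat e_o-\hat e_i)$, where $h_t=\alpha b\beta_t/(32L)$.

## 4 Theoretical Analysis

We make two assumptions.

**Assumption 1 (Bounded and Smooth Gradient).**

1. $\|\nabla l(\theta;x)\|\le G$ for all $\theta$ and $x$.
2. $\nabla R_i$ is $L$-Lipschitz and $\nabla R_o$ is $L_o$-Lipschitz.
3. $\|\nabla R_i(\theta)\|^2\ge2\mu R_i(\theta)$ whenever $R_i(\theta)\le a_2$, where $0<\mu\le L$.

By items 1 and 3, we may assume $a_2\le G^2/(2\mu)$. We impose the PL condition only on a sublevel set. For a bounded loss it cannot hold on all of $\mathbb R^d$ unless $R_i\equiv0$, since gradient ascent would make $R_i$ grow geometrically.

**Assumption 2 (Gradient Discrepancy).** There are $a_1\in(0,a_2)$, $c_1\in(0,G^2]$, and $\omega\in[-1,1)$ such that, on the band $a_1\le R_i(\theta)\le a_2$,
$$\|\nabla R_o\|^2\ge c_1\quad\text{and}\quad\langle\nabla R_i,\nabla R_o\rangle\le\omega\|\nabla R_i\|\|\nabla R_o\|.$$

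Assumption 2 of KPK gives our Assumption 1 with $L_o=L$. Their Assumption 4 requires $\langle\nabla R_i,\nabla R_o\rangle\le-c_2<0$, and so gives our Assumption 2 with $\omega=-c_2/G^2$. We do not use their Assumption 1 (a gap $R_o-R_i\ge a_3$ on the band) or their Assumption 3 (a uniform margin in $\mathbb E_i\sqrt l\le\sqrt{R_i}$).

Fix $b\in(0,1]$ such that
$$\|\nabla R_o\|/L_o\ge b\,\|\nabla R_i\|/L\quad\text{on the band}.\tag{2}$$
This is no further restriction, because $b=\min\{1,L\sqrt{c_1}/(L_oG)\}$ always works. Fix also $\lambda\in[0,1)$ with $\lambda>\omega$. For $\varepsilon\in(0,a_2)$ and $\delta\in(0,1)$, define
$$\kappa=\frac L\mu,\qquad\alpha=\min\{1-\lambda,\lambda-\omega\},\qquad H=\frac{\kappa}{\alpha^2b},\qquad\gamma^{-1}=1-\frac1{512H},$$
$$T=\Big\lceil\frac{\log(a_2/\varepsilon)}{\log\gamma}\Big\rceil,\qquad K=\frac{p^2G^2}{(1-p)^2\mu\varepsilon}.$$

**Proposition 1 (Polarization Property).** *Suppose that Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $t\le T$ simultaneously.*

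*(i) $R_i(\theta_t)\le a_2\gamma^{-t}$. In particular, $R_i(\theta_T)\le\varepsilon$.*

*(ii) If round $t$ makes an update, then $R_i(\theta_t)\le\gamma^{-1}R_i(\theta_{t-1})$. If also $R_i(\theta_{t-1})\ge a_1$, then*
$$R_o(\theta_t)\ge R_o(\theta_{t-1})+\frac1{128H}\sqrt{\frac{c_1r_t}{\mu}}.$$

*Over the whole run, Step 2 draws at most $CH\log(2H/\delta)K/(\alpha p)^2$ samples and queries at most*
$$C\,H\log(2H/\delta)\,\Psi_d\big(\kappa^2\alpha^{-6}K\big)\tag{3}$$
*labels. It queries none if $K\le\alpha^2/C_0^2$. Step 4 queries no labels if $\lambda=0$, and at most $CG^2T\log(2T/\delta)/(\alpha^2pc_1)$ otherwise.*

Under the assumptions of KPK, one may take $\lambda=0$, so that (3) is the entire label cost. One may instead take $\lambda=\alpha=1/2$. This removes all dependence on $c_2$ and adds the cost of Step 4, which is polylogarithmic in $1/\varepsilon$.

**Proposition 2 (Random Queries).** *There is a version of $\mathrm{Est}$ that queries only independent draws from $\mathbb P$, for which (i) and (ii) hold and (3) is multiplied by $1/p$. It also queries no labels if $K\le\alpha^2/C_0^2$.*

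**Proposition 3 (Optimality).** *There are absolute constants $G,L,\mu,c>0$ with the following property. For all $d\ge1$, $p\in(0,1/2]$, and $0<\varepsilon\le cp^2$, there is a finite family of problems that share $\mathbb P$, $\theta_0$, and a loss with values in $[0,1]$. Each problem satisfies $R_i(\theta_0)\le a_2$ and our two assumptions with $a_1=\varepsilon$, $\omega=-1$, and $b=1$. Each also satisfies Assumptions 1, 3, and 4 of KPK.*

*Consider a learner that knows $\mathbb P$ and the loss, and uses*

- *at most $m_1$ labels that are freely chosen queries or draws from $\mathbb P_o$, and*
- *at most $m_2$ labeled draws from $\mathbb P$ or $\mathbb P_i$.*

*If it achieves $R_i(\hat\theta)\le\varepsilon$ with probability at least $3/4$ on every problem in the family, then*
$$m_1+p\,m_2\ge c\,\Psi_d(K).$$

**Theoretical Implications.** Fix $G,L,\mu$ as in Proposition 3, together with any $b\in(0,1]$, $\omega\in[-1,0)$, and $\delta\le 1/4$. For $p\le1/2$, the three propositions determine the worst-case number of labels up to constant factors:

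| Regime | Chosen queries | Random queries |
|---|---|---|
| $p^2/\varepsilon\le c$ | $0$ | $0$ |
| $C\le p^2/\varepsilon\le d$ | $p^2/\varepsilon$ | $p/\varepsilon$ |
| $p^2/\varepsilon\ge\max\{C,d\}$ | $p\sqrt{d/\varepsilon}$ | $\sqrt{d/\varepsilon}$ |

The constants in this table may depend on the fixed quantities. The lower bound applies to lowering $R_i$ alone, so in this class raising $R_o$ as well costs only a constant factor.

For comparison, the proof of KPK requires its constant $C_{6,t}$ to be positive. This means more than $2\lambda_{1,t}G^2/(\mu r_t)$ labeled inliers, where $\lambda_{1,t}$ is the weight of their labeled inlier term. For weights of constant order, that is order $1/\varepsilon$ labels. Our count is smaller by a factor $p^2$ in every dimension, and it grows only as $\varepsilon^{-1/2}$ when $d$ is fixed.

KPK offset this growth by letting the weights decay. Proposition 3 shows that no weight schedule and no unlabeled warm-up can beat the table, unless extra information such as exact values of $R_i$ is supplied.

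## 5 Concluding Remarks

We proved polarization along a full training trajectory and determined its label complexity in $p$, $\varepsilon$, and $d$. The guarantee is for Algorithm 1, and not for the original IMBoost update. The constants are large, and we make no empirical claim.

We do not claim that the dependence on $\kappa,\alpha,b$ or the cost of Step 4 is optimal. Also, the problems in Proposition 3 have $L_o=(1-p)L/p$. Under the additional restriction $L_o=O(L)$, the lower bound therefore applies only when $p$ is bounded away from zero.

## Appendix A. Proof of Theoretical Results

### A-I. Properties of the Gradient Estimator

Throughout this subsection, $R_i(\theta)\le r$. We will use
$$G^2/n\le G^2\sqrt{k/n}\le G\zeta\sqrt k\le V.\tag{4}$$
If $k<d$, then $\sqrt k\ge\chi\Lambda$, and hence also
$$pG^2\le V\quad\text{and}\quad pV/k=\chi\Lambda\zeta^2/\sqrt k\le\zeta^2.\tag{5}$$

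For $\Pi\in\mathcal F_k$, write $g_\Pi(x)=\mathbb E_Z\nabla l(\theta+\sigma\Pi^{1/2}Z;x)$, where $Z\sim\mathcal N(0,I)$. The first lemma shows that inlier gradients are small in the directions that have been smoothed.

**Lemma 1.** *For every $\Pi\in\mathcal F_k$, $\ \mathbb E[y(X)\,g_\Pi(X)^\top\Pi\,g_\Pi(X)]\le V$.*

*Proof.* Fix $x$. The function $f(z)=l(\theta+\Pi^{1/2}z;x)$ is nonnegative and $G$-Lipschitz. Let $\phi(z)=\mathbb Ef(z+\sigma Z)$. Differentiating the Gaussian density gives $\nabla\phi(z)=\sigma^{-1}\mathbb E[f(z+\sigma Z)Z]$. Thus, for any unit vector $e$,
$$|\langle\nabla\phi(z)-\nabla\phi(z'),e\rangle|\le\frac G\sigma\|z-z'\|\,\mathbb E|\langle Z,e\rangle|\le\frac G\sigma\|z-z'\|.$$
So $\nabla\phi$ is $(G/\sigma)$-Lipschitz, and
$$0\le\phi\Big(-\frac\sigma G\nabla\phi(0)\Big)\le\phi(0)-\frac{\sigma}{2G}\|\nabla\phi(0)\|^2.$$
Since $\nabla\phi(0)=\Pi^{1/2}g_\Pi(x)$, this says
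$$g_\Pi(x)^\top\Pi g_\Pi(x)\le\frac{2G}\sigma\,\mathbb E_Z\,l(\theta+\sigma\Pi^{1/2}Z;x).$$
Multiply by $y(x)$ and integrate. By the smoothness of $R_i$ and $\operatorname{tr}\Pi\le k$, the result is at most
$$\frac{2G(1-p)}\sigma\Big(r+\frac{L\sigma^2k}2\Big)=G\zeta\sqrt k\Big(\frac{2(1-p)^2Lr}{\zeta^2}+1\Big)=V.\qquad\square$$

For a symmetric matrix $A$, let $\Phi(A)=\max_{\Pi\in\mathcal F_k}\langle\Pi,A\rangle$. This function is sublinear, monotone in the semidefinite order, and at most $\sqrt k\|A\|_F$. If $A\succeq0$, it is the sum of the $k$ largest eigenvalues of $A$.

Smoothing in some directions may create large gradients in others. The next lemma shows that the average built in Phase 1 controls all $k$-dimensional subspaces at once.

**Lemma 2.** *With expectations taken over all the randomness:*

*(a) If $k=d$, then $\mathbb E[y(X)\|g(X)\|^2]\le2V$.*

*(b) If $k<d$, then $\mathbb E\,\Phi(\widehat M)\le11V$.*

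*(c) In both cases, $\mathbb E\big\|\mathbb E_X[y(X)g(X)]-\nabla F(\theta)\big\|\le\zeta$.*

*Proof.* Given $\Pi_1,\dots,\Pi_n$, the vector $g(x)$ is an average of $n$ independent vectors of norm at most $G$. Its mean is $\bar g(x)=\frac1n\sum_sg_{\Pi_s}(x)$. By (4),
$$\mathbb E\|g(x)-\bar g(x)\|^2\le G^2/n\le V.\tag{6}$$

(a) Here $\bar g=g_I$. Combine Lemma 1 and (6) in the bias–variance decomposition.

(b) Projection is nonexpansive and $\|W_s\|_F\le G^2$. Hence, for every $\Pi\in\mathcal F_k$,
$$\|\Pi_{s+1}-\Pi\|_F^2\le\|\Pi_s-\Pi\|_F^2-2\eta\langle W_s,\Pi-\Pi_s\rangle+\eta^2G^4.$$
Sum over $s$, use $\|\Pi\|_F^2\le k$, and maximize over $\Pi$. With $\overline W=\frac1n\sum_sW_s$, this gives
$$\Phi(\overline W)\le\frac1n\sum_s\langle W_s,\Pi_s\rangle+G^2\sqrt{k/n}.\tag{7}$$

The vectors $v$ and $v'$ are independent given $X$ and the past. So the conditional mean of $W_s$ given the past is $M_s=\mathbb E_X[g_{\Pi_s}g_{\Pi_s}^\top]$. Applying Lemma 1 to the inliers and (5) to the outliers,
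$$\langle M_s,\Pi_s\rangle\le V+pG^2\le2V.$$
Therefore (4) and (7) give $\mathbb E\Phi(\overline W)\le3V$.

Let $\overline M=\frac1n\sum_sM_s$. The matrices $W_s-M_s$ are martingale differences with second moments at most $G^4$, so $\mathbb E\|\overline M-\overline W\|_F\le G^2/\sqrt n$. By (4), $\mathbb E\Phi(\overline M)\le4V$.

Next,
$$gg^\top\preceq2\bar g\bar g^\top+2(g-\bar g)(g-\bar g)^\top\quad\text{and}\quad\mathbb E_X[\bar g\bar g^\top]\preceq\overline M.$$
With (6), these give $\mathbb E\Phi(\mathbb E_X[gg^\top])\le8V+2V$. The batch in Phase 2 is independent of $g$, so $\mathbb E\|\widehat M-\mathbb E_X[gg^\top]\|_F\le G^2/\sqrt n$. By (4), this adds at most $V$.

(c) We have $\mathbb E_X[y(X)g(X)]=\frac1n\sum_s\nabla F(\theta+\xi_s)$. The gradient $\nabla F$ is $(1-p)L$-Lipschitz, and $\mathbb E\|\xi_s\|\le\sigma\sqrt k=\zeta/((1-p)L)$. $\square$

**Lemma 3.** *The output of $\mathrm{Est}$ satisfies $\mathbb E\|\hat g-\nabla F(\theta)\|\le18\zeta$. The estimator uses no labels if $\Lambda\le1$, and at most $3\Psi_d(\chi^2\Lambda^2)$ otherwise.*

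*Proof.* If $\Lambda\le1$, the expected error is at most $G/\sqrt n+p\|\nabla R_o\|\le2\zeta$.

Suppose $\Lambda>1$. Then $m=\lceil\chi\Lambda\sqrt k\rceil\le2\chi\Lambda\sqrt k$ and $k\le\min\{d,2\chi^2\Lambda^2\}$, which gives the label count.

Given Phase 1 and the batch, the mean of (1) is
$$\tilde g=\frac1n\sum_jy_jg_j+\frac1n\sum_j(1-y_j)(g_j-u_j).\tag{8}$$
Put $\hat p=\frac1n\sum_j(1-y_j)$ and $U=\frac1n\sum_jy_j\|u_j\|^2$. Then $\mathbb E\hat p=p$. Also $\mathbb EU\le11V$: use Lemma 2(a) if $k=d$, and $U\le\Phi(\widehat M)$ with Lemma 2(b) if $k<d$.

**(i) Error of the queries.** Each summand in the second sum of (1) has conditional second moment
$$\frac{\bar w}n\sum_{j:\,w_j>0}(y_j-\hat y_j)^2\frac{\|u_j\|^2}{w_j}.$$
An outlier with $\hat y_j=1$ contributes $1$ to this sum. An inlier with $\hat y_j=0$ contributes $\|u_j\|^2/\tau$. All other points contribute zero. Since $\bar w\le U+\hat p\tau$, the second moment is at most $(U+\hat p\tau)^2/\tau$. Hence
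$$\mathbb E\|\hat g-\tilde g\|\le\frac{\mathbb E[U+\hat p\tau]}{\sqrt{m\tau}}\le12\sqrt{\frac{pV}m}\le12\zeta.$$

**(ii) Outliers outside the subspace.** The second sum of (8) vanishes if $k=d$. If $k<d$, the Cauchy–Schwarz inequality gives, for each unit vector $e$,
$$\frac1n\sum_j(1-y_j)\langle e,g_j-u_j\rangle\le\sqrt{\hat p\;e^\top(I-Q)\widehat M(I-Q)e}\le\sqrt{\hat p\,\Phi(\widehat M)/k}.$$
By Cauchy–Schwarz again, Lemma 2(b), and (5), the expected norm of that term is at most $\sqrt{11pV/k}\le4\zeta$.

**(iii) Sampling and smoothing.** The first term of (8) has expected distance at most $G/\sqrt n\le\zeta$ from $\mathbb E_X[y(X)g(X)]$. Lemma 2(c) adds another $\zeta$.

The three parts sum to $18\zeta$. $\square$

**Lemma 4 (Median trick).** *Suppose that $J$ independent vectors each have expected distance at most $e$ from $a$. Then their $\mathrm{Med}$ is within $12e$ of $a$ with probability at least $1-\exp(-J/8)$.*

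*Proof.* By the Markov and Hoeffding inequalities, with this probability more than half of the vectors lie within $4e$ of $a$. A ball of radius $8e$ around any one of these contains all of them. The selected ball thus has radius at most $8e$. It contains a majority, and hence a vector within $4e$ of $a$. $\square$

### A-II. Proof of Proposition 1

We argue by induction on $t$, assuming $R_i(\theta_{t-1})\le r_t$. All gradients below are evaluated at $\theta_{t-1}$. Let $e_i$ and $e_o$ be the unit vectors along $\nabla R_i$ and $\nabla R_o$, when these are nonzero. We use the inequality
$$\Big\|\frac{a}{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a\|}.\tag{9}$$

**(i) Accuracy of the estimates.** Put $\delta_t=\delta/(4(T-t+1)^2)$. By Lemmas 3 and 4, with conditional probability at least $1-\delta_t$,
$$\|\hat a_t-\nabla R_i\|\le\frac{216\zeta_t}{1-p}=\frac{\alpha\beta_t}{16}.\tag{10}$$

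The vector $(1-y(X))\nabla l(\theta_{t-1};X)$ has mean $p\nabla R_o$ and second moment at most $pG^2$. Each mean in Step 4 therefore has expected error at most $\alpha p\sqrt{c_1}/96$. If $\lambda>0$ and $R_i(\theta_{t-1})\ge a_1$, Lemma 4 and (9) give
$$\|\hat e_o-e_o\|\le\alpha/4\tag{11}$$
with conditional probability at least $1-\delta_t$.

Since $\sum_t2\delta_t<\delta$, a union bound over the first failing round lets us assume (10), and (11) where it applies.

**(ii) Decreasing property of $R_i$.** If the round makes no update, (10) gives $\|\nabla R_i\|\le\beta_t$. The PL condition then yields $R_i(\theta_t)\le r_t/2\le\gamma^{-1}r_t$.

Otherwise $\|\hat a_t\|\ge\beta_t/2$. By (9) and (10), $\|\nabla R_i\|\ge\beta_t/4$ and $\|\hat e_i-e_i\|\le\alpha/4$. The direction $\Delta=\lambda\hat e_o-\hat e_i$ satisfies $\|\Delta\|\le2$ and
$$\langle\Delta,e_i\rangle\le\lambda-1+\alpha/4\le-\alpha/2.$$
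By smoothness,
$$R_i(\theta_t)-R_i(\theta_{t-1})\le-\frac{h_t\alpha\beta_t}8+2Lh_t^2\le-\frac{h_t\alpha\beta_t}{16}=-\frac{r_t}{512H}.$$
As $r_t\ge R_i(\theta_{t-1})$, we get $R_i(\theta_t)\le\gamma^{-1}R_i(\theta_{t-1})\le\gamma^{-1}r_t$. This closes the induction.

**(iii) Increasing property of $R_o$.** Suppose that the round makes an update and $R_i(\theta_{t-1})\ge a_1$. By Assumption 2, and by (11) if $\lambda>0$,
$$\langle\Delta,e_o\rangle\ge\lambda(1-\alpha/4)-\omega-\alpha/4\ge\alpha/2.$$
By (2) and $\beta_t\le4\|\nabla R_i\|$, we have $2L_oh_t\le\alpha\|\nabla R_o\|/4$. Therefore
$$R_o(\theta_t)-R_o(\theta_{t-1})\ge\frac{\alpha h_t}2\|\nabla R_o\|-2L_oh_t^2\ge\frac{\alpha h_t}4\sqrt{c_1}=\frac1{128H}\sqrt{\frac{c_1r_t}\mu}.$$

**(iv) Number of labels.** For $t\le T$ we have $r_t\ge\varepsilon\gamma^{T-t}$. The parameters of $\mathrm{Est}$ in round $t$ thus satisfy
$$\chi=1+2C_0^2\kappa/\alpha^2,\qquad\Lambda^2\le C_0^2\alpha^{-2}K\gamma^{-(T-t)}.$$
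If $K\le\alpha^2/C_0^2$, then $\Lambda\le1$ in every round, and Step 2 makes no query.

In general, $\Psi_d(xK)\le\max\{x,\sqrt x\}\Psi_d(K)$. By Lemma 3, one call in round $t$ uses at most $C\gamma^{-(T-t)/2}\Psi_d(\kappa^2\alpha^{-6}K)$ labels.

Let $A=(1-\gamma^{-1/2})^{-1}\le1024H$. Under the probability weights $\gamma^{-j/2}/A$ on $j\ge0$, the mean of $j+1$ is $A$. Jensen's inequality gives
$$\sum_{t=1}^TJ_t\gamma^{-(T-t)/2}\le A\Big(1+8\log\frac{4A^2}\delta\Big)\le CH\log\frac{2H}\delta.$$
This proves (3).

Since $\zeta_t\le G$, one call draws at most $2n\le4\Lambda^2/p^2$ samples. The same sum then gives the sample count. The cost of Step 4 follows from $J_t\le C\log(2T/\delta)$. $\square$

### A-III. Proof of Proposition 2

Leave $\mathrm{Est}$ unchanged if $\Lambda\le1$. Otherwise use whichever of the following needs fewer labels.

- Take the mean of $\nabla l(\theta;X)$ over $n$ unlabeled draws. Subtract the mean of $(1-y(X))\nabla l(\theta;X)$ over $\lceil\Lambda^2/p\rceil=\lceil pG^2/\zeta^2\rceil$ labeled draws. The result is unbiased for $\nabla F(\theta)$ and has expected error at most $2\zeta$.
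- Set $k=d$, define $\sigma$ and $V$ accordingly, and run Phase 1. Return the mean of $y(X)g(X)$ over $\lceil V/\zeta^2\rceil=\lceil\chi\Lambda\sqrt d/p\rceil$ labeled draws. Parts (a) and (c) of Lemma 2 do not use (5), so the expected error is at most $(\sqrt2+1)\zeta$.

The smaller label count is at most $2\Psi_d(\chi^2\Lambda^2)/p$. The proof of Proposition 1 now applies with this bound in place of Lemma 3. $\square$

### A-IV. Proof of Proposition 3

We construct losses with values in $[0,4]$. Dividing the losses and $\varepsilon$ by $4$ then changes only absolute constants.

**(i) Construction.** Let $K_0=p^2/(2048\varepsilon)$, and choose $c$ small enough that $K_0\ge1$. In this proof, put
$$k=\min\{d,\lfloor K_0\rfloor\},\qquad N=\big\lfloor\sqrt{K_0/k}\big\rfloor,\qquad\rho=\sqrt{32\varepsilon/k},\qquad q=2\rho.$$
Then
$$2kNq\le p/2,\qquad\rho\sqrt k\le p/8,\qquad kN\ge\Psi_d(K_0)/(2\sqrt2).\tag{12}$$

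Fix a smooth function $\varphi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\varphi(\theta)=\varphi_0(\|\theta\|^2/p^2)$. Then $\|\nabla\varphi\|\le C/p$ and $\|\nabla^2\varphi\|_{\rm op}\le C/p^2$. Writing $\theta^{(j)}$ for the coordinates of $\theta$, define
$$\psi(z)=\frac{z_+^2-(z-2\rho)_+^2}{4\rho},\qquad B(\theta)=\frac12\sum_{j\le k}(|\theta^{(j)}|-\rho)_+^2+\frac12\sum_{j>k}(\theta^{(j)})^2.$$
Note that $0\le\psi'\le1$ and $0\le\psi(z)\le z_+$.

The distribution $\mathbb P$ has the following atoms.

| Atom | Mass | Loss |
|---|---|---|
| $(j,s,a)\in[k]\times\{\pm1\}\times[N]$ | $q$ | $\varphi\cdot\psi(\rho-s\theta^{(j)})$ |
| $x_0$ | $\nu=(1-p-kq)/2$ | $0$ |
| $x_1$ | $\nu$ | $\big(\varphi B+(1-\varphi)p^2\big)/\nu$ |
| $x_2$ | $\nu'=p-k(2N-1)q$ | $4-S/\nu'$ |

Here $S(\theta)$ is the sum of mass times loss over all atoms other than $x_2$. The masses sum to one, and (12) gives $\nu\ge3/16$ and $\nu'\ge p/2$. We call the $2N$ atoms with first entry $j$ *block $j$*.

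A problem is specified by choosing one atom $(j,v_j,z_j)$ in each block. The inliers are these $k$ atoms together with $x_0$ and $x_1$. The outliers then have mass exactly $p$. Neither $\mathbb P$ nor the loss depends on the choice.

**(ii) Verification of the assumptions.** On $\{\|\theta\|\le2p\}$ we have $\psi(\rho-s\theta^{(j)})\le3p$, $B\le2p^2$, and $\|\nabla B\|\le2p$. Outside this ball, $\varphi=0$.

Thus block losses lie in $[0,3p]$ and have gradient norm at most $C$. The function $\varphi B+(1-\varphi)p^2$ lies in $[0,2p^2]$ and has gradient norm at most $Cp$. By (12), $0\le S\le4p^2$ and $\|\nabla S\|\le Cp$. It follows that every loss lies in $[0,4]$ and has gradient norm at most an absolute constant $G$.

Let $\theta_*=(\rho v_1,\dots,\rho v_k,0,\dots,0)$. The identity
$$q\,\psi(\rho-z)+\tfrac12(|z|-\rho)_+^2=\tfrac12(z-\rho)^2$$
gives
$$(1-p)R_i=F=\tfrac12\varphi\,\|\theta-\theta_*\|^2+(1-\varphi)p^2.$$
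The expected loss under $\mathbb P$ is the constant $4\nu'$, so $pR_o=4\nu'-F$.

The Hessian of $F$ is bounded by an absolute constant, which provides $L$. Also $\nabla R_o=-\frac{1-p}p\nabla R_i$. We may therefore take $L_o=(1-p)L/p$, $\omega=-1$, and $b=1$.

Set $a_1=\varepsilon$, $a_2=p^2/8$, and $\theta_0=0$. Then $R_i(\theta_0)\le k\rho^2\le a_2$. If $\|\theta\|\ge p$, then $F\ge\frac12(7p/8)^2>a_2$. Hence, on $\{R_i\le a_2\}$, we have $\|\theta\|<p$ and
$$R_i=\frac{\|\theta-\theta_*\|^2}{2(1-p)},\qquad\|\nabla R_i\|^2\ge2R_i.\tag{13}$$
So $\mu=1$ works, and $K$ is within absolute factors of $K_0$.

On the band, $\|\nabla R_o\|^2\ge2a_1$ and $\langle\nabla R_i,\nabla R_o\rangle\le-2a_1$. This gives our Assumption 2 and Assumption 4 of KPK. On the band we also have $R_o\ge2-p/8$, so $R_o-R_i\ge1$, which gives their Assumption 1. Finally, $x_0$ has zero loss and $\mathbb P_i$-mass at least $3/16$. By Cauchy–Schwarz, $\mathbb E_i\sqrt l\le\sqrt{13R_i/16}$ for every $\theta$, which gives their Assumption 3.

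**(iii) Reduction to block queries.** Only the labels of block atoms are unknown. A labeled draw from $\mathbb P$ can be simulated by sampling from the known distribution and querying only if the result is a block atom. By (12), this costs at most $p/2$ queries in expectation.

Draws from $\mathbb P_i$ and $\mathbb P_o$ can be simulated by rejection sampling. Their expected costs are at most $p/(2(1-p))\le p$ and $1/2$, respectively. We may thus assume that the learner makes only block queries, at most $m_1+pm_2$ of them in expectation.

**(iv) Number of queries.** Choose the inlier of each block uniformly and independently. Let $\hat v_j\in\{\pm1\}$ be the sign of $\hat\theta^{(j)}$, and let $A_j$ be the number of distinct atoms queried in block $j$.

Fix $j$. Condition on the learner's random seed and on all other blocks. Consider the run in which every query in block $j$ is answered "outlier", and let $n_j\le2N$ be the number of distinct atoms it queries there.

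If the true inlier is not among these atoms, the actual run is identical to this one. The sign output by that run matches only $N$ of the $2N$ positions. So, conditionally,
$$\Pr(\hat v_j=v_j)\le\frac12+\frac{n_j}{2N}.$$
If the true inlier is the $i$-th of these atoms, then $A_j\ge i$. So, conditionally,
$$\mathbb EA_j\ge\frac1{2N}\Big(\sum_{i=1}^{n_j}i+(2N-n_j)n_j\Big)\ge\frac{n_j}2.$$
Combining these bounds, removing the conditioning, and summing over $j$ gives
$$\mathbb E\,\#\{j:\hat v_j=v_j\}\le\frac k2+\frac{m_1+pm_2}N.\tag{14}$$

If $R_i(\hat\theta)\le\varepsilon$, then (13) gives $\|\hat\theta-\theta_*\|^2\le2\varepsilon=k\rho^2/16$. Each wrong sign contributes at least $\rho^2$ to this squared distance, so at least $15k/16$ signs are correct. Success with probability $3/4$ therefore makes the left side of (14) at least $45k/64$. By (12),
$$m_1+pm_2\ge\frac{13}{64}kN\ge c\,\Psi_d(K).\qquad\square$$
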